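# ON THE COST OF FINDING A SADDLE POINT WHEN THE HESSIANS HAVE UNIFORMLY BOUNDED INVERSES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Each step of a multiplier method finds a saddle point of a function whose Hessians, under suitable hypotheses, have uniformly bounded inverses. We estimate the number of gradient evaluations that such a problem requires. Let $E$ be a $C^2$ function on a Hilbert space whose Hessian has, at every point, its spectrum in a fixed union $\Sigma$ of $k$ compact intervals of either sign, not containing the origin. The spectral subspaces may vary from point to point. From any starting point the gradient can be reduced by a factor $\epsilon$ with $C^kW\Omega\log(1/\epsilon)$ evaluations, where $W$ and $\Omega$ are explicit. The factor $\Omega$ equals 1 if $E$ is convex-concave for a given splitting of the variables. It also equals 1, with no splitting, if $\Sigma$ and $-\Sigma$ do not overlap. When every interval has endpoint ratio at least 2, deterministic methods in infinite dimension need $C^{-k}W\log(1/\epsilon)$ evaluations already for quadratic functions (if a splitting is given, we prove this for symmetric $\Sigma$). As an application, a multiplier step for affine constraints, under uniform rank and second order conditions, can be carried out at an accelerated rate that is the same for all penalty parameters above an explicit threshold.

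## 1. INTRODUCTION

Let $f$ be a real valued function and $g$ a vector valued one. For the problem

(P) minimize $f(x)$, subject to $g(x)=0$,

one step of the multiplier method of Hestenes [6] and Powell [15] minimizes $f+(y_0,g)+\frac r2\|g\|^2$ and then replaces $y_0$ by $y=y_0+rg(x)$. The pair $(x,y)$ so obtained is a critical point of

$$(1.1)\qquad E(x,y)=f(x)+(y,g(x))-\frac1{2r}\|y-y_0\|^2 ,$$

whose Hessian has the form

$$(1.2)\qquad A=\begin{bmatrix}Q&G^*\\ G&u\end{bmatrix}.$$

Cirinà [4] sought a computable value of $r$, so as to save the work wasted on bad guesses. He conjectured that one threshold $r^*$ serves for a whole bounded family of pairs $(Q,G)$, if $G$ is uniformly surjective and $Q$ is uniformly coercive on its kernel. As a step towards this he gave conditions under which Hilbert space operators (1.2) have uniformly bounded inverses. The existence of the threshold is elementary (see section 5). We take up the question of the work itself: if the Hessians of $E$ have uniformly bounded inverses, how many gradients does it take to find its critical point from an arbitrary start?

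For quadratic $E$ the answer is classical. The minimal residual method [12] is essentially optimal [10], and its rate is read off from the spectrum by potential theory [5]. For non-quadratic $E$ such spectral arguments give local rates, as in [3]. Globally, Nesterov's method [11] attains the rate of the quadratic case when the spectrum lies in one positive interval. Kelner et al. [7] attain it up to logarithms for several positive intervals, provided $E$ is a sum of functions on fixed orthogonal subspaces. Recently Su, Zhang and Zhao [21] have studied the class with one interval on each side of the origin, and have shown it to be tractable by first order methods independently of the dimension. The slowest of our devices, lemma 3.1(d), is a statement of that kind, and we claim no priority for it.

In section 2 we prove a global estimate for every finite union of intervals of either sign. It assumes neither fixed spectral subspaces nor a Lipschitz condition on the Hessian. It has the order of the quadratic case for convex-concave functions, and also for saddles of any index with unknown unstable directions, provided positive and negative curvature occur on different scales. To our knowledge both statements are new. The proof lowers a regularization parameter through the scales of the spectrum and changes its sign when necessary. On a range of scales where one sign is absent, the saddle point problem then becomes a convex one.

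Section 3 solves the four auxiliary problems that arise, and section 4 gives the lower estimate. In section 5 we return to (1.2) and to the penalty parameter.

## 2. A GLOBAL ESTIMATE OF THE COST

Let $H$ be a real Hilbert space, $E\in C^2(H)$ and $F=\nabla E$. Let $\Sigma\subset\mathbb R\setminus\{0\}$ be a union of $k$ disjoint compact intervals, $J$ a symmetric operator with $J^2=I$, and $\beta\ge0$. Suppose that

$$(2.1)\qquad \operatorname{spec}F'(x)\subset\Sigma,\quad\text{all }x\in H;$$

$$(2.2)\qquad (JF'(x)\xi,\xi)\ge-\beta\|\xi\|^2,\quad\text{all }x,\xi\in H .$$

Condition (2.2) is no restriction, since it holds with $J=I$ and $\beta=\max|\Sigma|$. It records whatever is known about a splitting of the variables. For $J(x,y)=(x,-y)$ and $\beta=0$ it says that $E$ is convex in $x$ and concave in $y$. The *cost* of a procedure is its number of evaluations of $F$. The letter $C$ denotes absolute constants.

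Let $t_0<\dots<t_n$ be the distinct absolute values of the endpoints of the intervals, so that $n<2k$. Call $Z_i=(t_{i-1},t_i)$ a *zone*, and put $\rho_i=t_i/t_{i-1}$. The zone is *empty*, *simple* or *double* according as $\Sigma$ contains neither, one or both of $Z_i$ and $-Z_i$. Define

$$(2.3)\qquad W=\prod_{\rm empty}(1+\log\rho_i)\ \prod_{\rm simple}\sqrt{\rho_i}\ \prod_{\rm double}\rho_i ,$$

$$(2.4)\qquad \Omega=\prod_{\rm double}\omega_i(1+\log\omega_i)^3,\qquad \omega_i=\max\Big\{1,\frac{\min(t_i,\beta)}{t_{i-1}}\Big\}.$$

Thus $\Omega=1$ unless $\Sigma$ and $-\Sigma$ overlap below the level $\beta$.

**Theorem 2.1** (Global estimate)

*Suppose that (2.1) and (2.2) hold. There is a deterministic method, depending only on $\Sigma$, $J$ and $\beta$, which for every $x_0\in H$ and $0<\epsilon\le\frac12$ finds $x$ with $\|F(x)\|\le\epsilon\|F(x_0)\|$ at a cost of at most*

$$C^k\,W\,\Omega\,\log(1/\epsilon).$$

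**Remark 2.2.** If $\Sigma=[-2c,-c]\cup[a,b]$ with $0<a\le c\le b/2$, the cost is $C\sqrt{b/a}\,\log(1/\epsilon)$. This is the cost of convex minimization, although nothing is known about the negative directions. If $E$ is convex-concave and $\Sigma=\pm([a_1,b_1]\cup[a_2,b_2])$ with $0<a_1\le b_1<a_2$, the cost is

$$C\,\frac{b_1}{a_1}\,\frac{b_2}{a_2}\Big(1+\log\frac{a_2}{b_1}\Big)\log\frac1\epsilon ,$$

whereas the condition number is $b_2/a_1$.

**Proof of theorem 2.1.**

We use repeatedly the theorem of Hadamard and Lévy (see [14]). It states that a $C^1$ map of $H$ into itself, whose derivatives have inverses of norm at most $K$, is a diffeomorphism onto $H$ with $K$-Lipschitz inverse.

*Step 1: solvers.* Let $s>0$ and let $S$ be one of $sI$, $-sI$, $sJ$. We call $s$ the *size* of $S$, and we call $S$ *admissible* if

$$\|(F'(x)+S)^{-1}\|\le 2/s,\quad\text{all }x .$$

The operator $\pm sI$ is admissible if $\mp s$ is at distance at least $s/2$ from $\Sigma$. By (2.2) and the Lax–Milgram lemma, $sJ$ is admissible if $s\ge2\beta$.

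For admissible $S$ and $w\in H$, the equation $F(x)+Sx=w$ has exactly one solution $\bar x$. A *solver* for $S$ is a procedure which, given $w$ and a guess $z$, returns a pair $x,F(x)$ with

$$(2.5)\qquad \|F(x)+Sx-w\|\le\frac s4\|z-\bar x\| .$$

Then $\|x-\bar x\|\le\frac12\|z-\bar x\|$. Hence five successive calls give (2.5) with $s/64$ in place of $s/4$.

*Step 2: a change of variable.* Let $S,S'$ be admissible, with sizes satisfying $\rho=s/s'\ge2$. We shall build a solver for $S'$ out of one for $S$. Let $w'$ be the given right side. Put $B=S-S'$, so that $\|B\|\le 3s/2$ and $\|B^{-1}\|\le2/s$. The formula

$$v=B^{-1}(F(x)+Sx-w')$$

defines a diffeomorphism $x\mapsto v$. Set

$$(2.6)\qquad \Psi(v)=F(x)+S'x-w'=B(v-x).$$

The zero $v^*$ of $\Psi$ is the solution of $F(x)+S'x=w'$. Differentiation gives

$$\Psi'=(F'+S')(F'+S)^{-1}B=B-B(F'+S)^{-1}B,\qquad (\Psi')^{-1}=B^{-1}+(F'+S')^{-1}.$$

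Hence $\Psi'$ is symmetric, and

$$(2.7)\qquad \|\Psi'\|\le\ell:=6s,\qquad \|(\Psi')^{-1}\|\le1/\mu,\quad \mu:=s'/4 .$$

Given $v$ and any vector $p$, call the solver for $S$ five times, with right side $w'+Bv$ and initial guess $v-B^{-1}p$. By (2.6) the exact solution is $v-B^{-1}\Psi(v)$. From the output $x,F(x)$ we compute the corresponding point $\tilde v$ and the exact value $\Psi(\tilde v)$. Moreover

$$(2.8)\qquad \|\tilde v-v\|\le\frac2s\cdot\frac s{64}\cdot\frac2s\|\Psi(v)-p\|\le\frac1{2\ell}\|\Psi(v)-p\| .$$

We call this operation a *probe*. To obtain a solver for $S'$, it suffices to make a probe whose answer satisfies $\|\Psi(\tilde v)\|\le\mu\|z-v^*\|$, and to return the corresponding pair $x,F(x)$.

*Step 3: four moves.* Lemma 3.1 below counts the probes needed; note that $\ell/\mu=24\rho$. It shows that the cost of the new solver is at most that of the old one times the following factor.

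(a) *The factor is $C\rho$ if $S=sJ$, $S'=s'J$ and $s'\ge2\beta$.* Put $N=JF'+\beta I$, $\tau=s-\beta$ and $\tau'=s'-\beta$. Then $(N\xi,\xi)\ge0$, and

$$J\Psi'=(s-s')(N+\tau')(N+\tau)^{-1}=(s-s')\Big[\frac{\tau'}{\tau}I+\Big(1-\frac{\tau'}\tau\Big)N(N+\tau)^{-1}\Big].$$

Since $(N\xi,(N+\tau)\xi)\ge0$, we obtain $(J\Psi'v,v)\ge(s-s')(\tau'/\tau)\|v\|^2\ge\mu\|v\|^2$. Apply lemma 3.1(a) to $J\Psi$.

(b) *The factor is $C\sqrt\rho$ if, for a sign $\delta=\pm1$, we have $S=\delta sI$, $S'=\delta s'I$, and $\delta\Sigma$ does not meet $(-2s,-s'/2)$.* The spectrum of $\delta\Psi'$ consists of numbers

$$(2.9)\qquad (s-s')\frac{\lambda+s'}{\lambda+s},\qquad\lambda\in\delta\Sigma .$$

Numerator and denominator have the same sign, so these numbers are positive. By (2.7) they are at least $\mu$. Thus $\delta\Psi$ is the gradient of a strongly convex function, and lemma 3.1(b) applies.

(c) *The factor is $C(1+\log\rho)$ if $S=sI$, $S'=s'I$, and no $\lambda\in\Sigma$ satisfies $s'/2<|\lambda|<2s$.* The numbers (2.9) are again at least $\mu$. They are at most $3s'/2=6\mu$ when $|\lambda|\le s'/2$, and at least $s/3=\ell/18$ when $|\lambda|\ge2s$. Apply lemma 3.1(c).

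(d) *In every case the factor $C\varphi(\rho)$ suffices, where $\varphi(\rho)=\rho^2(1+\log\rho)^3$.* This is lemma 3.1(d).

*Step 4: the chain.* Remove from each double zone its part below $\beta$. The part removed has endpoint ratio $\omega_i$. Leave the other zones whole, and call a resulting interval $(a,b)$ *long* if $b\ge32a$.

In each long interval choose powers of two $s\in(b/4,b/2]$ and $s'\in[2a,4a)$. Then $2\le s/s'\le b/a$. Attach to these sizes the following operators:

- $sJ$ and $s'J$ in a double zone;
- $\delta sI$ and $\delta s'I$ in a simple zone $Z_i$, where $\delta Z_i\subset\Sigma$;
- $sI$ and $s'I$ in an empty zone.

These operators are admissible, and the three kinds of pair fall under (a), (b) and (c) respectively. Add two more admissible operators $s_+I$ and $s_-I$, with powers of two $s_+\in[2t_n,4t_n)$ and $s_-\in(t_0/16,t_0/8]$.

Arrange all the operators by decreasing size. There are at most $4k$ of them, and consecutive sizes have ratio at least 2. Use move (d) for each consecutive pair that does not belong to one long interval. The ratio of such a pair is at most 64 times the product of the ratios of the short intervals and removed parts lying between them. The function $\varphi$ is increasing and submultiplicative on $[1,\infty)$. So the moves (d) together contribute at most $C^k\prod\varphi(\omega_i)$, while a move (a) in $Z_i$ contributes at most $C\rho_i/\omega_i$. The product of all the factors is therefore at most $C^kW\Omega$.

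*Step 5: the two ends.* The map $x\mapsto(w-F(x))/s_+$ contracts by $\frac12$, and $F+s_+I$ is $\frac32s_+$-Lipschitz. So three iterations give (2.5), and $s_+I$ has a solver of cost 4. By step 4, $s_-I$ has a solver of cost $C^kW\Omega$.

Call the latter with $w=s_-x_0$ and $z=x_0$. Since $|\lambda+s_-|\ge7s_-$ on $\Sigma$, we have $\|x_0-\bar x\|\le\|F(x_0)\|/(7s_-)$. The output therefore satisfies

$$\|F(x)\|\le\frac{s_-}4\|x_0-\bar x\|+s_-\|x-x_0\|\le\frac74s_-\|x_0-\bar x\|\le\frac14\|F(x_0)\| .$$

Repeating this $\lceil\log_4(1/\epsilon)\rceil$ times proves the theorem. ∎

The intervals need not be known in advance.

**Corollary 2.3.** *Suppose that (2.1) and (2.2) hold, but that only $k$, $J$ and numbers $0<a\le t_0$, $b\ge t_n$ are given. Then the same reduction can be achieved at a cost of $C^kW\Omega\,[\log(1/\epsilon)+(1+\log(b/a))^{4k}]$.*

**Proof.** The procedure that divides $\|F\|$ by 4 is determined by a list of at most $4k$ powers of two in $[a/16,4b]$, together with the types of the operators and of the moves. All its loops have lengths fixed by the list, so each list has a known cost. There are at most $C^k(1+\log(b/a))^{4k}$ lists. Always use the cheapest remaining list, and discard it, along with its output, when it fails to divide $\|F\|$ by 4. The list of step 4 never fails, so no dearer list is tried. ∎

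## 3. FOUR AUXILIARY PROBLEMS

In this section $\Psi:H\to H$ is a $C^1$ map with $\|\Psi'\|\le\ell$ and $\|(\Psi')^{-1}\|\le1/\mu$ everywhere. We write $v^*$ for its zero and $\kappa=\ell/\mu$. The map is accessible only through probes. As in (2.8), a probe receives a point $v$ and a prediction $p$, and returns $\tilde v$ and $\Psi(\tilde v)$ with $\|\tilde v-v\|\le\|\Psi(v)-p\|/(2\ell)$.

Parts (a) and (b) below adapt known methods to probes. They combine the proximal extragradient step of Solodov and Svaiter [20], its acceleration by Monteiro and Svaiter [9], and the repeated regularization of [1] and [8]. Part (c) alternates long and short steps as in [7], but has no fixed subspaces to rely on. The merit function in (d) is of the kind introduced by Peng [13].

**Lemma 3.1** (From a distance to a residual)

*Given $z\in H$, one can obtain a probe answer with $\|\Psi(\tilde v)\|\le\frac\mu2\|z-v^*\|$ using at most*

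(a) *$C\kappa$ probes, if $(\Psi'\xi,\xi)\ge\mu\|\xi\|^2$ everywhere;*

(b) *$C\sqrt\kappa$ probes, if in addition $\Psi'$ is symmetric;*

(c) *$C(1+\log\kappa)$ probes, if $\Psi'$ is symmetric with spectrum in $[\mu,6\mu]\cup[\ell/18,\ell]$ everywhere;*

(d) *$C\kappa^2(1+\log\kappa)^3$ probes, if $\Psi'$ is merely symmetric.*

**Proof.**

It suffices to find $y$ with $\|\Psi(y)\|\le\frac\mu3\|z-v^*\|$ and then to probe at $y$ with $p=0$. If we probe $j$ times at $v$, using each answer as the next prediction, we obtain

$$(3.1)\qquad \|\tilde v-v\|\le2^{-j}\|\Psi(v)-p\|/\ell .$$

When $\Psi'$ is symmetric we write $\Psi=\nabla\Phi$.

*The basic step.* Let $h=1/(8\ell)$. For any $y$, twelve probes give $x$ and $q=\Psi(x)$ such that

$$(3.2)\qquad \|x+hq-y\|\le\tfrac h2\|q\|,\qquad \|q\|\le2\|\Psi(y)\| .$$

Indeed, let $\gamma=\|\Psi(y)\|$. Four probes give $q_0$ with $\|q_0-\Psi(y)\|\le\gamma/16$. Since $\|\Psi(y-hq_0)\|\le2\gamma$, eight more give $x$ within $h\gamma/16$ of $y-hq_0$. Thus $\|x-y+h\Psi(y)\|\le h\gamma/8$ and $\|q-\Psi(y)\|\le9\gamma/64$, which imply (3.2).

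For any $h>0$, the first inequality in (3.2) gives

$$(3.3)\qquad (q,y-x)\ge\tfrac h2\|q\|^2 .$$

In cases (a), (b), (c) we also have $(q,x-v^*)\ge\mu\|x-v^*\|^2$, and hence

$$(3.4)\qquad \|y-hq-v^*\|^2\le\|y-v^*\|^2-2h\mu\|x-v^*\|^2 .$$

*Parts (a) and (b).* We first show that the distance to $v^*$ can be divided by 32 with $C\kappa^e$ probes, where $e=1$ in case (a) and $e=\frac12$ in case (b).

In case (a) iterate $y^+=(y-hq+2h\mu x)/(1+2h\mu)$. By (3.4) and the convexity of the squared norm, $(1+2h\mu)\|y^+-v^*\|^2\le\|y-v^*\|^2$.

In case (b) start from $A_0=0$ and $x_0=v_0=z$. Define $a_i>0$ and $A_{i+1}=A_i+a_i$ by $a_i^2=hA_{i+1}$. Take the basic step at $y_i=(A_ix_i+a_iv_i)/A_{i+1}$, call its result $x_{i+1},q$, and put $v_{i+1}=v_i-a_iq$. Normalize $\Phi(v^*)=0$. Convexity and (3.3) give

$$\begin{aligned}A_{i+1}\Phi(x_{i+1})-A_i\Phi(x_i)&\le A_{i+1}(q,x_{i+1}-y_i)+a_i(q,v_i-v^*)\\&\le\tfrac12\|v_i-v^*\|^2-\tfrac12\|v_{i+1}-v^*\|^2 .\end{aligned}$$

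Since $A_i\ge hi^2/4$, it follows that $\|x_i-v^*\|^2\le32\kappa\|z-v^*\|^2/i^2$.

Now put $\theta=1/32$, $\nu_j=2^j\mu$ and $d=\|z-v^*\|$. Let $m$ be the first index with $\nu_m\ge\ell$. Start from $\Psi_0=\Psi$ and $z_{-1}=z$. For $j=0,\dots,m$, let $v_j^*$ be the zero of $\Psi_j$, compute $z_j$ with $\|z_j-v_j^*\|\le\theta\|z_{j-1}-v_j^*\|$, and set

$$\Psi_{j+1}(v)=\Psi_j(v)+\nu_j(v-z_j).$$

The map $\Psi_j$ is strongly monotone with modulus $\nu_j$, and has Lipschitz constant at most $\ell+\nu_j\le3\ell$. It differs from $\Psi$ by a known affine map, so by (3.1) three probes of $\Psi$ furnish one of $\Psi_j$. The total number of probes is at most $C\sum_j(\ell/\nu_j)^e\le C\kappa^e$.

Monotonicity of $\Psi_j$ gives $(z_j-v^*_{j+1},v^*_{j+1}-v^*_j)\ge0$, so $\|z_j-v_{j+1}^*\|\le\|z_j-v_j^*\|$. Consequently $\|z_j-v_j^*\|\le\theta^{j+1}d$ and $\|z_m-z_j\|\le4\theta^{j+1}d$. Therefore

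$$\|\Psi(z_m)\|\le\|\Psi_m(z_m)\|+\sum_{j<m}\nu_j\|z_m-z_j\|\le4d\sum_{j\le m}\nu_j\theta^{j+1}\le\frac{\mu d}4 .$$

*Part (c).* Put $b=6\mu$ and $c=\ell/18$. We may suppose $b<c$, since otherwise (b) suffices. The theorem of Hadamard and Lévy, applied to $\Psi-\frac{b+c}2I$, shows that the differences at any two points satisfy

$$\|\Delta\Psi-\tfrac{b+c}2\Delta v\|\ge\tfrac{c-b}2\|\Delta v\| .$$

Squaring gives $(\Delta\Psi,\Delta v)\le b\|\Delta v\|^2+\|\Delta\Psi\|^2/c$. By convexity, the quantity $D(y,x)=\Phi(y)-\Phi(x)-(\Psi(x),y-x)$ lies between $0$ and $(\Psi(y)-\Psi(x),y-x)$. Also

$$(\Psi(y)-\Psi(x),y'-x)=D(y',x)+D(x,y)-D(y',y).$$

Consider three points forming a set of diameter at most $d_1$, whose images form a set of diameter at most $d_2$. Any two sides of a triangle share a vertex. So for *any* difference $\Delta v$ of two of the points and *any* difference $\Delta\Psi$ of two of the images,

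$$(3.5)\qquad |(\Delta\Psi,\Delta v)|\le2(bd_1^2+d_2^2/c).$$

This inequality takes the place of an orthogonal decomposition.

Fix $y$ and put $\gamma=\|\Psi(y)\|$. Let $v(t)$ solve $v+t\Psi(v)=y$, and let $q(t)=\Psi(v(t))$. Monotonicity gives

$$(3.6)\qquad \|q(t)\|\le\gamma,\qquad t\|q(t)\|\le\|y-v^*\| .$$

Put $K=10^5$, $\tau_j=2^jK/c$ and $q_j=q(\tau_j)$. We claim that

$$(3.7)\qquad \text{either}\quad\|q_1\|\le0.9\gamma\quad\text{or}\quad\gamma\le2Kb\|y-v^*\| .$$

To prove this, set $\xi_j=q_j-q_{j+1}$ and $\zeta_j=2q_{j+1}-q_j$. Then

$$v(\tau_j)-v(\tau_{j+1})=\tau_j\zeta_j,\qquad \zeta_{j+1}-\zeta_j=\xi_j-2\xi_{j+1}.$$

Thus $\zeta_{j+1}-\zeta_j$ is a combination of differences of points, and also a combination of differences of images. Apply (3.5) to $v(\tau_j),v(\tau_{j+1}),v(\tau_{j+2})$, for which (3.6) allows $d_1=6\gamma\tau_j$ and $d_2=2\gamma$. We get

$$\|\zeta_{j+1}-\zeta_j\|^2=(\xi_j-2\xi_{j+1},\zeta_{j+1}-\zeta_j)\le\frac9{\tau_j}\Big(36b\gamma^2\tau_j^2+\frac{4\gamma^2}c\Big),$$

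and so $\|\zeta_{j+1}-\zeta_j\|\le18\gamma\sqrt{b\tau_j}+6\gamma/\sqrt{c\tau_j}$.

Let $m\ge1$ be the first positive index with $\tau_m>1/(Kb)$. Summing two geometric series, we find

$$\|\zeta_j-\zeta_0\|\le83\gamma/\sqrt K\le0.3\gamma,\qquad 0\le j<m .$$

Suppose that $\|q_1\|>0.9\gamma$, and let $\hat q=q_1/\|q_1\|$. Then $(\zeta_0,\hat q)\ge0.8\gamma$, so $(\zeta_j,\hat q)\ge\gamma/2$ for all $j<m$. Since $q_{j+1}=\frac12(q_j+\zeta_j)$, induction from $j=1$ gives $(q_m,\hat q)\ge\gamma/2$. The second inequality in (3.6) now yields (3.7).

A *short step* from $y$ is defined as follows. Put $\tau=\tau_1=36K/\ell$ and $\eta=1/(40\tau\ell)$. The map $\Theta(v)=\Psi(v)+(v-y)/\tau$ is strongly monotone with modulus $1/\tau$, is $2\ell$-Lipschitz, and vanishes at $v(\tau)=y-\tau q_1$. A bounded number of applications of (a), hence $C$ probes, gives $x$ and $q=\Psi(x)$ with $\|\Theta(x)\|\le\eta\|q_1\|$. It follows that $\|x-v(\tau)\|\le\eta\tau\|q_1\|$ and $\|q-q_1\|\le2\eta\|q_1\|$. Move to $y^+=y-\tau q$.

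The first inequality in (3.2) holds with $\tau$ in place of $h$. So by (3.4) a short step does not increase the distance to $v^*$. Also $\|\Psi(y^+)\|\le(1+2\eta\tau\ell)\|q_1\|=1.05\|q_1\|$. By (3.6) and (3.7),

$$\|\Psi(y^+)\|\le\max\{0.95\|\Psi(y)\|,\ 13K\mu\|y-v^*\|\}.$$

Hence, from any point within distance $d$ of $v^*$, a run of $C(1+\log\kappa)$ short steps reaches $y$ with

$$(3.8)\qquad \|y-v^*\|\le d,\qquad\|\Psi(y)\|\le13K\mu d .$$

A *long step* follows. Take the basic step (3.2) at this $y$. Then $\|q\|\le26K\mu d$ and $\|x-y\|\le\frac32h\|q\|$, so by (3.3)

$$(q,y-v^*)\ge\tfrac h2\|q\|^2+\mu\|x-v^*\|^2\ge\mu\|y-x\|^2+\mu\|x-v^*\|^2\ge\tfrac\mu2\|y-v^*\|^2 .$$

With $\vartheta=\frac12(26K)^{-2}$ we obtain

$$\|y-(\vartheta/\mu)q-v^*\|^2\le(1-\vartheta)d^2+\vartheta^2(26K)^2d^2=(1-\vartheta/2)d^2 .$$

A bounded number of such cycles brings $d$ down to $\|z-v^*\|/(39K)$. By (3.8), one more run of short steps then gives the required point.

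*Part (d).* After multiplying $\Psi$ by a constant we may take $\ell=\frac14$, so that $\mu=1/(4\kappa)$. Define

$$P(x)=\max_u\{\Phi(u)-\tfrac12\|u-x\|^2\}-\min_u\{\Phi(u)+\tfrac12\|u-x\|^2\}.$$

The two extrema are attained at the solutions of $u_\pm=x\pm\Psi(u_\pm)$, which are $\frac43$-Lipschitz functions of $x$. Thus

$$\nabla P(x)=u_++u_--2x=\Psi(u_+)-\Psi(u_-)$$

is 1-Lipschitz. Put $\gamma=\|\Psi(x)\|$. Taylor's formula gives $\frac45\gamma^2\le P(x)\le\frac43\gamma^2$. Since $\|\Psi(u_\pm)-\Psi(x)\|\le\gamma/3$, we have $\|u_+-u_-\|\ge\frac43\gamma$. The inverse of $\Psi$ is $1/\mu$-Lipschitz, so

$$\|\nabla P(x)\|\ge\tfrac43\mu\gamma,\qquad\|\nabla P(x)\|^2\ge\tfrac43\mu^2P(x).$$

Compute $u_\pm$ to within $\mu\gamma/4$ by $C(1+\log\kappa)$ fixed point iterations starting at $x$. It is enough to know each value of $\Psi$ with relative error $\mu/100$, which by (3.1) takes $C(1+\log\kappa)$ probes. We obtain a vector $p$ with $\|p-\nabla P(x)\|\le\frac12\|\nabla P(x)\|$. Then

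$$P(x-p)\le P(x)-\tfrac38\|\nabla P(x)\|^2\le(1-\mu^2/2)P(x).$$

Since $\|\Psi(z)\|\le\ell\|z-v^*\|$, a total of $C\kappa^2(1+\log\kappa)$ such steps from $z$ suffices. ∎

## 4. A LOWER ESTIMATE

We now show that $W$ is the right quantity. The reduction to polynomials is Nemirovsky's [10], and for positive intervals an estimate of this form is in [7]. The facts on Green functions that we use can be found in [16].

**Theorem 4.1** (Lower estimate)

*Let $H$ be infinite dimensional. Suppose that in each interval of $\Sigma$ the absolute values of the endpoints differ by a factor of at least 2. Let a deterministic method find, with $N$ evaluations, a point with $\|F(x)\|\le\epsilon\|F(0)\|$ for every quadratic $E$ satisfying (2.1). Then*

$$N\ge C^{-k}W\log(1/\epsilon).$$

*If $\Sigma=-\Sigma$ and both eigenspaces of $J$ are infinite dimensional, the same holds when $E$ is also required to satisfy (2.2) with $\beta=0$.*

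**Proof.**

Let $\epsilon_N$ be the minimum of $\max_\Sigma|p|$ over real polynomials of degree at most $N$ with $p(0)=1$. Fix $\epsilon'<\epsilon_N$. By the minimax theorem there is a probability measure $\nu$ on $\Sigma$ with $\|p\|_{L^2(\nu)}\ge\epsilon'$ for all these polynomials. By adding a little Lebesgue measure we may suppose that its support is infinite. Let $T$ be the tridiagonal matrix of multiplication by $\lambda$ in the orthonormal polynomials of $\nu$. Its spectrum lies in $\Sigma$.

For an orthonormal sequence $e_1,e_2,\dots$, let $A$ act as $T$ on its closed span and as $\lambda_0I$ on the complement, where $\lambda_0\in\Sigma$. Put $F(x)=Ax-e_1$. Let $x_1,\dots,x_N$ be the points evaluated and $x_{N+1}$ the answer. Choose $e_j$ only after $x_j$ is announced, orthogonal to $x_1,\dots,x_j$. Choose the vectors after $e_{N+1}$ orthogonal to all these points. This is consistent, because $F(x_j)$ then involves only $e_1,\dots,e_j$.

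The projection of $x_{N+1}$ on the closed span lies in the span of $e_1,\dots,e_N$. Hence $\|F(x_{N+1})\|\ge\|p(T)e_1\|\ge\epsilon'$ for one of the polynomials above, and so $\epsilon\ge\epsilon_N$.

If $\Sigma=-\Sigma$, take $\nu$ symmetric, so that $T$ has zero diagonal. Choose $Je_j=(-1)^je_j$, and use $|\lambda_0|J$ on the complement. Then (2.2) holds with $\beta=0$.

It remains to estimate $\epsilon_N$. Let $p$ have degree at most $N$, with $|p|\le1$ on $\Sigma$. The function $\log^+|p|$ is subharmonic, so $M(t)=\max_{|z|=t}\log^+|p(z)|$ is nondecreasing. The Green function $\Gamma$ of an interval $[a',b']$, with pole at infinity, is given by

$$\cosh\Gamma(z)=\frac{|z-a'|+|z-b'|}{b'-a'} .$$

If this interval lies in $\Sigma\cap(-b,b)$ and $a<b$, the maximum principle gives

$$(4.1)\qquad M(a)\le M(b)\,\frac{\max_{|z|=a}\Gamma}{\min_{|z|=b}\Gamma}.$$

Let $(a,b)$ be a zone with $b\ge4a$. We reflect in the origin when necessary.

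- If the zone is simple, use $[a,b/2]$. Then $\cosh\Gamma\le1+16a/b$ on $|z|=a$, and $\cosh\Gamma\ge3$ on $|z|=b$. So $M(a)\le C\sqrt{a/b}\,M(b)$.
- If it is double, argue in the same way with $\Gamma(z^2)$, where $\Gamma$ belongs to $[a^2,b^2/2]$. This gives $M(a)\le C(a/b)M(b)$.
- If it is empty, use $[a/2,a]$, which lies in $\Sigma$ by the hypothesis on the endpoints. Then $\cosh\Gamma\le7$ on $|z|=a$, and $\cosh\Gamma\ge b/a$ on $|z|=b$. So $M(a)\le CM(b)/(1+\log(b/a))$.

For $b<4a$ these three conclusions follow from the monotonicity of $M$. Finally, the Bernstein–Walsh inequality $\log^+|p|\le N\Gamma$ for the interval $[t_n/2,t_n]$ gives $M(t_n)\le3N$. Multiplying over the zones, we find $\log|p(0)|\le C^kN/W$. Thus $\epsilon_N\ge\exp(-C^kN/W)$. ∎

## 5. THE PENALTY PARAMETER

Let $E(x,y)$ be a $C^2$ function on a product of Hilbert spaces, with Hessian (1.2). All the blocks may depend on the point. Suppose that at every point, with constants $0<\alpha\le\Lambda$, $\sigma>0$ and $\chi\ge1$,

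$$(5.1)\qquad \sigma\|\eta\|\le\|G^*\eta\|\le\chi\sigma\|\eta\|,\quad\text{all }\eta;$$

$$(5.2)\qquad \|Q\|\le\Lambda,\qquad(Q\xi,\xi)\ge\alpha\|\xi\|^2,\quad\text{all }\xi\in\ker G .$$

These are the hypotheses of the conjecture in [4], imposed here on the whole space. Put

$$r^*=\frac{4\Lambda^2}{\alpha\sigma^2}.$$

Write $\xi=\xi'+\xi''$ with $\xi'\in\ker G$ and $\xi''\perp\ker G$. Then $\|G\xi\|\ge\sigma\|\xi''\|$, and

$$(Q\xi,\xi)\ge\alpha\|\xi'\|^2-2\Lambda\|\xi'\|\|\xi''\|-\Lambda\|\xi''\|^2\ge\frac\alpha2\|\xi\|^2-\frac{4\Lambda^2}\alpha\|\xi''\|^2 .$$

This familiar computation (compare [17]) gives the uniform threshold

$$(5.3)\qquad Q+r^*G^*G\ge\tfrac\alpha2I .$$

**Theorem 5.1** (Cost above the threshold)

*Suppose that (5.1), (5.2) and $\|u\|\le1/(2r^*)$ hold at every point. Measure the gradient by $(\|\nabla_xE\|^2+(2\Lambda/\sigma)^2\|\nabla_yE\|^2)^{1/2}$. Then from any starting point it can be reduced by a factor $\epsilon\le\frac12$ at a cost of*

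$$C\,\chi\sqrt{\Lambda/\alpha}\,\log(1/\epsilon).$$

**Proof.**

Rescale $y$ so that $\sigma=2\Lambda$. The norm in the statement becomes the ordinary one, $r^*$ becomes $1/\alpha$, and $\|u\|\le\alpha/2$. We locate the spectrum of $A$, in the manner of [18].

For $w=(\xi,G\xi/\alpha)$, inequality (5.3) gives

$$(Aw,w)\ge(Q\xi,\xi)+\frac3{2\alpha}\|G\xi\|^2\ge\frac\alpha2\|w\|^2 .$$

Let $V=G^*(GG^*)^{-1/2}$, which is an isometry. For $w=(-V\eta,\eta)$ we have

$$(Aw,w)\le(\Lambda-2\sigma+\alpha/2)\|\eta\|^2\le-\Lambda\|w\|^2 .$$

Since $I+(GG^*)^{1/2}/\alpha$ is invertible, every $w$ is a sum $w_++w_-$ of vectors of these two kinds. For $-\Lambda<\lambda<\alpha/2$,

$$((A-\lambda)w,\,w_+-w_-)\ge(\alpha/2-\lambda)\|w_+\|^2+(\Lambda+\lambda)\|w_-\|^2 .$$

So the symmetric operator $A-\lambda$ is bounded below, and hence invertible. Also $\|A\|\le3\chi\Lambda$. Therefore (2.1) holds with

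$$\Sigma=[-3\chi\Lambda,-\Lambda]\cup[\alpha/2,\,3\chi\Lambda].$$

Condition (2.2) holds with $J(x,y)=(x,-y)$ and $\beta=\Lambda$. The only double zone is $(\Lambda,3\chi\Lambda)$, and it lies above $\beta$. Thus $\Omega=1$ and $W=3\chi\sqrt{2\Lambda/\alpha}$, and theorem 2.1 applies. ∎

For the function (1.1), a bound on $Q$ for all $y$ forces $g$ to be affine. In that case theorem 5.1 applies to the multiplier step for every $r\ge2r^*$. It also applies to $r=\infty$, where one step solves (P). The function $f$ need not be convex, and the cost does not depend on $r$.

By comparison, the usual bound for Nesterov's method applied to the augmented Lagrangian is of order $\chi\Lambda/\alpha$ at $r=2r^*$, and grows like $\sqrt r$. The order $\chi\sqrt{\Lambda/\alpha}$ is the one that Salim et al. [19] showed to be optimal, for products with $G$ and $G^*$ in linear span methods, under the stronger hypothesis that $f$ is strongly convex on the whole space.

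Two limitations remain. Our absolute constants are large, and we do not propose the method for computation as it stands. We also do not know whether the factor $\Omega$ is necessary. For $\Sigma=[-b,-a]\cup[a,b]$ with no splitting given, the lower estimate is of order $b/a$ and the upper one of order $(b/a)^2$, up to logarithms.

## REFERENCES

[1] Allen-Zhu Z., "How to Make the Gradients Small Stochastically: Even Faster Convex and Nonconvex SGD", Proc. NeurIPS, 2018.

[2] Amann H., "Saddle Points and Multiple Solutions of Differential Equations", Math. Z., Vol. 169, 1979. (An earlier use of spectral gaps to reduce indefinite problems.)

[3] Azizian W., Scieur D., Mitliagkas I., Lacoste-Julien S. and Gidel G., "Accelerating Smooth Games by Manipulating Spectral Shapes", Proc. AISTATS, 2020.

[4] Cirinà M., "A Remark on Multiplier Methods for Nonlinear Programming", Istituto Matematico del Politecnico, Torino.

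[5] Driscoll T.A., Toh K.-C. and Trefethen L.N., "From Potential Theory to Matrix Iterations in Six Steps", SIAM Review, Vol. 40, 1998.

[6] Hestenes M.R., "Multiplier and Gradient Methods", J. Optim. Theory Appl., Vol. 4, 1969.

[7] Kelner J., Marsden A., Sharan V., Sidford A., Valiant G. and Yuan H., "Big-Step-Little-Step: Efficient Gradient Methods for Objectives with Multiple Scales", Proc. COLT, 2022; arXiv:2111.03137.

[8] Lan G., Ouyang Y. and Zhang Z., "Optimal and Parameter-Free Gradient Minimization Methods for Convex and Nonconvex Optimization", arXiv:2310.12139.

[9] Monteiro R.D.C. and Svaiter B.F., "An Accelerated Hybrid Proximal Extragradient Method for Convex Optimization and Its Implications to Second-Order Methods", SIAM J. Optim., Vol. 23, 2013.

[10] Nemirovsky A.S., "Information-Based Complexity of Linear Operator Equations", J. Complexity, Vol. 8, 1992.

[11] Nesterov Yu., "A Method of Solving a Convex Programming Problem with Convergence Rate $O(1/k^2)$", Soviet Math. Dokl., Vol. 27, 1983.

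[12] Paige C.C. and Saunders M.A., "Solution of Sparse Indefinite Systems of Linear Equations", SIAM J. Numer. Anal., Vol. 12, 1975.

[13] Peng J.-M., "Equivalence of Variational Inequality Problems to Unconstrained Minimization", Math. Prog., Vol. 78, 1997.

[14] Plastock R., "Homeomorphisms between Banach Spaces", Trans. Amer. Math. Soc., Vol. 200, 1974.

[15] Powell M.J.D., "A Method for Nonlinear Constraints in Minimization Problems", in Optimization, R. Fletcher (ed.), Academic Press, 1969.

[16] Ransford T., "Potential Theory in the Complex Plane", Cambridge University Press, 1995.

[17] Rockafellar R.T., "Progressive Decoupling of Linkages in Optimization and Variational Inequalities with Elicitable Convexity or Monotonicity", Set-Valued Var. Anal., Vol. 27, 2019.

[18] Rusten T. and Winther R., "A Preconditioned Iterative Method for Saddlepoint Problems", SIAM J. Matrix Anal. Appl., Vol. 13, 1992.

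[19] Salim A., Condat L., Kovalev D. and Richtárik P., "An Optimal Algorithm for Strongly Convex Minimization under Affine Constraints", Proc. AISTATS, 2022.

[20] Solodov M.V. and Svaiter B.F., "A Hybrid Approximate Extragradient-Proximal Point Algorithm Using the Enlargement of a Maximal Monotone Operator", Set-Valued Anal., Vol. 7, 1999.

[21] Su H., Zhang L. and Zhao J., "First-Order Optimization under Uniform Nondegeneracy: Geometry, Computation, and Information", arXiv:2609.06946, 2026.
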